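\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{Base Station Location Games on Long Roads\\ with Slightly Skewed Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ base stations that choose their locations along a road, each maximizing the uplink throughput of the users closest to it. We ask whether the evenly spaced equilibrium known for uniform demand survives when the user density varies slowly. The antenna height, the path-loss exponent and the mean spacing are arbitrary but fixed. On a ring road, an open and dense set of smooth low-contrast density shapes has no pure Nash equilibrium once $K$ is large, while the mirror-symmetric low-contrast shapes have one. The obstruction is an explicit weighted integral of the cubed slope of the log-density. When it is nonzero, the shape is gentle and $K$ is large, best responses started from even spacing carry the whole network around the ring forever. We compute the speed, which is of order $K^{-3}$. We also treat a segment whose density has low contrast, a long period $P$, and hills that are steeper on one side. If the stations must keep their order, equilibria with comparable cell sizes exist up to a number of stations of order $P^3$ and no further. If they may pass each other, there is no pure equilibrium beyond that order.
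\end{abstract}

\section{Introduction}

A base station (BS) that can be moved may be repositioned whenever its operator finds a better site. When neighboring BSs belong to competitors, each move changes what the others should do. It is then important to know whether the network has a stable layout, and whether these adjustments lead to it.

Location games go back to Hotelling~\cite{Hot}, and Altman et al.~\cite{Alt} brought them to uplink networks with two BSs. M\'eriaux, Lasaulce and Kieffer~\cite{MLK} consider $K$ BSs on a segment, with each user attached to the closest one. They write the utility for a general user density and then take the density to be uniform. For a fixed order of the BSs they obtain a unique Nash equilibrium (NE), with equal inner gaps. They also study the convergence of simultaneous and sequential best responses when the antenna height is negligible. Cohen and Peleg~\cite{CP} treat general distance decay and let players pass each other, again with uniform demand.

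Less is known for non-uniform demand. Without distance decay, equilibria are fragile~\cite{EL}: Fournier~\cite{Fou} shows that an arbitrarily small linear tilt of the density leaves none for three or more players. In that example the payoff of an isolated player is monotone between its neighbors. Distance decay adds a restoring force, and the results we know for it are existence results. They cover two firms with a finite range and a symmetric log-concave density~\cite{FVW}, and any number of firms when clients pick at random among those in range~\cite{SW}.

We ask whether path loss makes the equilibrium of~\cite{MLK} robust to small and slow variations of the density. Locally it does: each BS keeps a strictly concave utility between its neighbors, and its best response stays near their midpoint. We show that there is nevertheless a global obstruction. Our \emph{contributions}, valid for every height and every path-loss exponent $\alpha\ge2$, are the following.

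\begin{itemize}
\item We find a quantity, the \emph{level}, that is almost the same for neighboring BSs at equilibrium. Over one period of the density it changes, to leading order, by an explicit \emph{skewness} integral, whose weight is always positive (Sec.~\ref{sec:skew} and~\ref{sec:level}).
\item On a large ring, nonzero skewness excludes every pure NE. This is the generic case in a class of density shapes that contains all smooth shapes of low contrast. Mirror-symmetric shapes of low contrast do have an NE (Sec.~\ref{sec:exist}).
\item On the segment of~\cite{MLK}, with low skewed hills of long period $P$, equilibria with comparable cell sizes disappear at a number of BSs of order exactly $P^3$ (Sec.~\ref{sec:segment}).
\item On a large ring with a gentle density of nonzero skewness, both best-response dynamics of~\cite{MLK}, started from even spacing, make the BSs circulate forever. We obtain the direction and the leading-order speed (Sec.~\ref{sec:dyn}).
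\end{itemize}

Three tools are borrowed. The level is an adiabatic invariant, built by successive corrections as in averaging theory~\cite{AKN}. Comparison with a monotone sliding trajectory is standard for tilted Frenkel--Kontorova chains~\cite{BM}. Gaps are controlled by a discrete form of the two-point maximum principle~\cite{AC}. The motion we find resembles ratchet transport~\cite{RS}, but nothing here is tilted or pulsed. Its cause is that two neighbors influence each other unequally, a known source of traveling states in physics~\cite{FHLV}.

Section~\ref{sec:model} defines the games. Sections~\ref{sec:ring} and~\ref{sec:segment} analyze equilibria on the ring and on the segment. Section~\ref{sec:dyn} deals with the dynamics and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Model}\label{sec:model}

\subsection{Base station utility}

All BSs have height $\varepsilon>0$, and the path-loss exponent is $\alpha\ge2$. The channel gain at distance $s$ along the road is
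\[
h(s)=(\varepsilon^2+s^2)^{-\alpha/2}.
\]
Users have density $\rho$ and connect to the closest BS. If BS $k$ is at $x_k$ and serves the cell $\mathcal S_k$, it receives the power
\[
U_k=\int_{\mathcal S_k}\rho(z)\,h(z-x_k)\,dz .
\]
In the low-SINR model of~\cite{MLK} its throughput is $U_k/(\sigma^2+U_k)$, where $\sigma^2$ is the noise power. This increases with $U_k$, so we take $U_k$ as the utility, as is done there.

The road has length $L=2\ell K$, where the mean cell radius $\ell>0$ is fixed. The density is
\[
\rho(x)=e^{\varphi(\eta x)},\qquad \eta=1/P,
\]
where the \emph{shape} $\varphi$ is a fixed $1$-periodic function of class $C^4$ and the period $P$ is large. The \emph{contrast} is $\osc\varphi=\max\varphi-\min\varphi$. Constants in $O(\cdot)$ may depend on $\alpha,\varepsilon,\ell,\varphi$ and on compact intervals fixed in advance. They never depend on $\eta$, $K$ or the locations.

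\subsection{Definition of the game}

A \emph{profile} is a list of distinct locations in increasing order. On the \emph{segment} it is $0<x_1<\dots<x_K<L$, and $P$ is a free parameter. On the \emph{ring} $\mathbb R/L\mathbb Z$ we take $P=L$, so that $\eta=1/(2\ell K)$, and write a profile as an increasing sequence with $x_{k+K}=x_k+L$. The half-gaps and midpoints are
\[
a_k=\tfrac12(x_{k+1}-x_k),\qquad m_k=\tfrac12(x_k+x_{k+1}).
\]

\begin{definition}
In the \emph{ordered game}, a BS may move to any point strictly between its neighbors (or between its only neighbor and the end of the segment). In the \emph{free game}, it may move to any unoccupied point. A profile is \emph{stationary} if $f_k:=\partial U_k/\partial x_k$ vanishes for every BS that has two neighbors.
\end{definition}

The ordered game is that of~\cite{MLK}. All equilibria below are pure. An NE of the free game is an NE of the ordered game, and an NE of the ordered game is stationary.

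\section{Nash equilibrium analysis}\label{sec:ring}

\subsection{Best responses}

A BS with two neighbors has $U_k=\int_{-a_{k-1}}^{a_k}\rho(x_k+s)h(s)\,ds$. Differentiation gives
\begin{equation}\label{eq:force}
f_k=\tfrac12\rho(x_k)\,(q_k^--q_k^+),\qquad q_k^-=Q(x_k,-a_{k-1}),\quad q_k^+=Q(x_k,a_k),
\end{equation}
where
\[
Q(x,t)=\frac1{\rho(x)}\Big(\rho(x+t)h(t)-2\int_0^t\rho'(x+s)h(s)\,ds\Big).
\]
Since $h$ is integrable and $th(t)$ and $th'(t)$ are bounded, we have, uniformly in $x,t\in\mathbb R$,
\begin{equation}\label{eq:Q}
Q=h(t)+O(\eta),\qquad \partial_tQ=h'(t)+O(\eta),\qquad \partial_xQ=O(\eta).
\end{equation}

\begin{lemma}\label{lem:br}
Fix a compact interval $\mathcal W\subset(0,\infty)$. For small $\eta$ and $x_{k+1}-x_{k-1}\in\mathcal W$, the utility $U_k$ is strictly concave in $x_k\in(x_{k-1},x_{k+1})$. It has a maximizer $b(x_{k-1},x_{k+1})$ in this interval, and
\[
b=\tfrac12(x_{k-1}+x_{k+1})+O(\eta),\qquad \partial b/\partial x_{k\pm1}=\tfrac12+O(\eta).
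\]
If $\mathcal W=[2\ell,6\ell]$ and $\|\varphi'\|_\infty\le1$, the first error term is at most $C_0\eta\|\varphi'\|_\infty$, with $C_0$ depending only on $\alpha,\varepsilon,\ell$.
\end{lemma}

\begin{proof}
By \eqref{eq:force} and \eqref{eq:Q}, up to errors $O(\eta)$,
\begin{equation}\label{eq:df}
\frac{\partial f_k}{\partial x_k}=\frac{\rho(x_k)}4\big(h'(a_{k-1})+h'(a_k)\big),\quad
\frac{\partial f_k}{\partial x_{k-1}}=-\frac{\rho(x_k)}4h'(a_{k-1}),\quad
\frac{\partial f_k}{\partial x_{k+1}}=-\frac{\rho(x_k)}4h'(a_k).
\end{equation}
The larger half-gap stays in a compact subset of $(0,\infty)$, so the first expression is at most a negative constant. Also $f_k>0$ near $x_{k-1}$ and $f_k<0$ near $x_{k+1}$. At the zero $b$ of $f_k$,
\[
c\,|a_{k-1}-a_k|\le|h(a_{k-1})-h(a_k)|\le2\sup|Q-h|,
\]
with $c>0$ depending only on $h$ and $\mathcal W$. The offset of $b$ from the midpoint equals $a_{k-1}-a_k$. When $\|\varphi'\|_\infty\le1$ we have $\sup|Q-h|\le C\eta\|\varphi'\|_\infty$, with $C$ depending only on $h$. This proves both bounds on the offset. The derivatives of $b$ follow from \eqref{eq:df} and the implicit function theorem.
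\end{proof}

For uniform demand, the ordered game on the ring has the exact potential $\rho\sum_k\int_0^{a_k}h$. In general \eqref{eq:force} gives
\[
\frac{\partial f_k}{\partial x_{k+1}}-\frac{\partial f_{k+1}}{\partial x_k}=\tfrac12\rho'(m_k)h(a_k),
\]
so two neighbors influence each other unequally. We now measure the cumulative effect.

\subsection{Cell radii and skewness}\label{sec:skew}

For $a>0$ put
\[
F(a)=\int_0^ah,\qquad N(a)=2F(a)-ah(a),\qquad G(a)=\int_0^a\frac{s|h'(s)|}{N(s)}\,ds .
\]
We have $N\ge F>0$, and $G$ increases from $0$ to a finite limit $G_\infty$. For $\lambda$ in the interval $\Lambda=(\max\varphi,\;G_\infty+\min\varphi)$, define
\[
r_\lambda(y)=G^{-1}\big(\lambda-\varphi(y)\big),\qquad \nu(\lambda)=\ell\int_0^1\frac{dy}{r_\lambda(y)} .
\]
Note that $\nu'<0$. It will turn out that stationary cells near $x$ have radius about $r_\lambda(\eta x)$ for some $\lambda$. The ring holds about $K\nu(\lambda)$ such cells.

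\begin{definition}
The shape $\varphi$ is \emph{admissible} if $\nu(\lambda_*)=1$ for some, necessarily unique, $\lambda_*\in\Lambda$. We then write $r=r_{\lambda_*}$.
\end{definition}

Since $\nu'<0$, admissibility is an open condition in the uniform norm, and $\lambda_*$ depends continuously on $\varphi$. Every shape with
\[
\osc\varphi<\min\{G(\ell),\,G_\infty-G(\ell)\}
\]
is admissible, because $\nu\ge1$ at $G(\ell)+\min\varphi$ and $\nu\le1$ at $G(\ell)+\max\varphi$.

Next put
\[
w(a)=\frac{h}{ah'}=-\frac{\varepsilon^2+a^2}{\alpha a^2},\qquad
R(a)=\int_0^as|h'(s)|\,ds,\qquad Z(a)=\int_0^as(a^2-s^2)|h'(s)|\,ds,
\]
and
\begin{equation}\label{eq:gamma}
\gamma(a)=\frac{aw^2R}{3h}+\frac{Z}{6N}\Big(w+w^2-\frac{ww'N}{h}\Big).
\end{equation}
The \emph{skewness} of $\varphi$ at $\lambda\in\Lambda$ is
\begin{equation}\label{eq:S}
S(\lambda)=\int_0^1\gamma\big(r_\lambda(y)\big)\,\varphi'(y)^3\,dy .
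\end{equation}

Call $\varphi$ a \emph{skewed hill} if each period consists of one rising arc and one falling arc, and one of the two is strictly steeper than the other at every height between $\min\varphi$ and $\max\varphi$. An analytic example, for any $\delta>0$, is $\varphi(y)=\delta\sin\vartheta$ with $2\pi y=\vartheta-\frac12\sin\vartheta$. Its slope is $2\pi\delta\cos\vartheta/(1-\frac12\cos\vartheta)$.

\begin{lemma}\label{lem:pos}
We have $\gamma(a)>0$ for all $a>0$. For a skewed hill, $S$ is positive on all of $\Lambda$ if the rising arc is the steeper one, and negative on all of $\Lambda$ otherwise.
\end{lemma}

The proof is given in Appendix~\ref{app:pos}.

\subsection{An almost conserved level}\label{sec:level}

Fix a compact interval $\mathcal B\subset\Lambda$, called the \emph{band}. Fix also a compact interval $I\subset(0,\infty)$ whose interior contains $r_\mu(y)$ for all $\mu\in\mathcal B$ and all $y$. Let $\Gamma$ be a smooth function on $\mathbb R$, with $\Gamma'$ between two negative constants, such that $\Gamma(h(a))=G(a)$ for $a$ near $I$. Thus $\Gamma'(h(a))=-a/N(a)$ there. We look for a function
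\begin{equation}\label{eq:J}
J(x,q)=\varphi(\eta x)+\Gamma(q)+\eta^2\big(A(q)\varphi''(\eta x)+B(q)\varphi'(\eta x)^2\big),
\end{equation}
with $A$ and $B$ smooth and compactly supported. The numbers $J_k^\pm=J(x_k,q_k^\pm)$ are the \emph{levels} on the two sides of BS $k$.

For small $\eta$, $J$ is strictly decreasing in $q$. By \eqref{eq:force}, the jump $J_k^+-J_k^-$ therefore has the sign of $f_k$. By \eqref{eq:Q},
\begin{equation}\label{eq:rough}
J_k^+=\varphi(\eta x_k)+\Gamma(h(a_k))+O(\eta),\qquad
J_{k+1}^-=\varphi(\eta x_{k+1})+\Gamma(h(a_k))+O(\eta).
\end{equation}
The function $\Gamma\circ h$ is increasing on $[0,\infty)$ and equals $G$ on $I$. Hence, for $\mu\in\mathcal B$,
\begin{equation}\label{eq:compare}
J_k^+\ge\mu\ \Rightarrow\ a_k\ge r_\mu(\eta x_k)-O(\eta),\qquad
J_k^+\le\mu\ \Rightarrow\ a_k\le r_\mu(\eta x_k)+O(\eta).
\end{equation}
The following lemma is the core of the paper. Its proof is given in Appendix~\ref{app:level}.

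\begin{lemma}\label{lem:level}
The functions $A$ and $B$ can be chosen, independently of $\eta$, so that the following holds for small $\eta$. If the closed interval between $J_k^+$ and $J_{k+1}^-$ meets $\mathcal B$, then $a_k\in I$ and
\begin{equation}\label{eq:step}
J_{k+1}^--J_k^+=2\eta^3a_k\,\gamma(a_k)\,\varphi'(\eta m_k)^3+O(\eta^4).
\end{equation}
\end{lemma}

A first consequence is that long stationary chains can be built one BS at a time.

\begin{lemma}\label{lem:shoot}
Let $\mu$ range over a compact interval interior to $\mathcal B$. There is $c>0$ such that, for small $\eta$ and any $x_0$, there are locations $x_0<x_1<\cdots$, continuous in $(x_0,\mu)$, with $J_0^+=\mu$ and
\[
f_k=0,\qquad J_k^+=\mu+O(k\eta^3)\qquad(1\le k\le c\eta^{-3}).
\]
\end{lemma}

\begin{proof}
On $I$, the function $a\mapsto J(x_k,Q(x_k,a))$ equals $\varphi(\eta x_k)+G(a)+O(\eta)$ and has derivative $G'(a)+O(\eta)>0$. So any prescribed value of $J_k^+$ in $\mathcal B$ determines a unique $a_k\in I$, continuously. Prescribe $J_0^+=\mu$ and then $J_k^+=J_k^-$, which means $f_k=0$. By \eqref{eq:step} the level changes by $O(\eta^3)$ at each step, so it remains in $\mathcal B$ for $c\eta^{-3}$ steps.
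\end{proof}

A second consequence is a balance law on the ring. Write
\[
d_k=b(x_{k-1},x_{k+1})-x_k
\]
for the move that BS $k$ wishes to make, and put $W(y)=G'(r(y))>0$.

\begin{lemma}\label{lem:balance}
Let $\varphi$ be admissible and $K$ large. Consider a profile on the ring with all $f_k\ge0$, or with all $f_k\le0$. Then $a_k=r(\eta x_k)+O(\eta)$ for every $k$, and
\begin{equation}\label{eq:balance}
\sum_{k=1}^K\big(1+O(\eta)\big)\,W(\eta x_k)\,d_k=-\eta^2S(\lambda_*)+O(\eta^3).
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app:balance}. The lemma assumes nothing about the sizes of the gaps.

\subsection{Existence on the ring}\label{sec:exist}

\begin{theorem}\label{th:none}
Let $\varphi$ be admissible with $S(\lambda_*)\ne0$. For all sufficiently large $K$, the ring has no stationary profile, so neither the ordered game nor the free game has an NE. The condition $S(\lambda_*)\neq0$ holds for every admissible skewed hill. It defines an open and dense subset of the admissible shapes in the $C^4$ topology.
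\end{theorem}

\begin{proof}
At a stationary profile, Lemma~\ref{lem:balance} applies and all $d_k$ vanish. Then \eqref{eq:balance} reads $S(\lambda_*)=O(\eta)$, which is false for large $K$. Skewed hills are covered by Lemma~\ref{lem:pos}. Openness holds because $S(\lambda_*)$ is continuous in $\varphi$ for the $C^1$ norm.

For density, take a smooth $1$-periodic $\psi$ with $\int_0^1\psi'^3\ne0$, and let $\psi_n(y)=n^{-1/2}\psi(ny)$. For large $n$, the shape $\varphi+t\psi_n$ is admissible for all $|t|\le2$. Let $s_n(t)$ be its skewness at its own $\lambda_*$. The functions $G^{-1}$ and $\gamma$ are real analytic, and $\lambda_*$ is analytic in $t$ by the implicit function theorem. Hence $s_n$ is analytic. As $n\to\infty$,
\[
n^{-3/2}s_n(1)\longrightarrow\int_0^1\gamma(r(y))\,dy\int_0^1\psi'^3\ne0 .
\]
For a fixed large $n$ the zeros of $s_n$ are therefore isolated, and $s_n(t)\ne0$ for all small $t\ne0$.
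\end{proof}

Allowing BSs to share a site, and to split its utility equally, does not restore an NE of the free game for large $K$. Suppose a site is shared at an NE. Each occupant can capture either half of the cell by an arbitrarily small move. So there are two occupants and the two halves are worth the same. Let $a$ be the half-gap to the next site on the right. The marginal gain from moving right is $\frac12\rho\,(h(0)-h(a))+O(\eta)$, and it must be nonpositive. Thus $a$, and with it the occupant's utility, tends to $0$ as $K\to\infty$. But the midpoint of the longest gap pays at least $2F(\ell/2)\min\rho$, a contradiction.

The next result shows that some asymmetry of the density is needed in Theorem~\ref{th:none}.

\begin{theorem}\label{th:sym}
Let $\varphi$ be admissible and even. For all sufficiently large $K$, the ordered game on the ring has an NE. This profile is also an NE of the free game if
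\begin{equation}\label{eq:nojump}
\min_y\,e^{\varphi(y)}F(r(y))>\max_y\,e^{\varphi(y)}F(r(y)/2),
\end{equation}
which holds whenever the contrast is small enough.
\end{theorem}

The proof is given in Appendix~\ref{app:sym}.

\section{Equilibria on the segment}\label{sec:segment}

On a segment the level need not return to its starting value, so skewness is not an immediate obstruction. However, the level moves in the same direction in every period. On a long enough road it must leave the range that corresponds to cells of moderate size.

\begin{theorem}\label{th:seg}
Let $\varphi$ be a skewed hill, and consider the segment $[0,2\ell K]$ with density $e^{\varphi(x/P)}$.
\begin{enumerate}
\item[(a)] Let $0<\beta_1<\beta_2$ and suppose $\osc\varphi<\min\{G(\beta_1),G_\infty-G(\beta_2)\}$. For large $P$ and every $K$, a stationary profile has only $O(P^3)$ half-gaps in $[\beta_1,\beta_2]$.
\item[(b)] There is $\delta_1=\delta_1(\alpha,\varepsilon,\ell)>0$ such that, if $\osc\varphi\le\delta_1$, there are positive constants $c,C,K_0,P_0$ with the following properties for every $P\ge P_0$.
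\begin{itemize}
\item If $K_0\le K\le cP^3$, the ordered game has an NE with all half-gaps in $[\ell/3,3\ell]$.
\item If $K\ge CP^3$, the ordered game has no such NE, and the free game has no NE at all.
\end{itemize}
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:seg}. The interval in (a) can be made as wide as desired by lowering the contrast. So a periodic ripple that is as weak and as slow as one likes forces almost all gaps of a stationary profile to be very small or very large, once the road is long enough. For uniform demand these gaps are all equal.

\section{Best-response dynamics}\label{sec:dyn}

We return to the ring and consider the two dynamics of~\cite{MLK} in the ordered game. In a \emph{simultaneous} round, all BSs move to their best responses at once. In a \emph{sequential} round, they move one at a time, in an arbitrary order that is the same in every round. Let $x_k(t)\in\mathbb R$ be the location of BS $k$ after $t$ rounds, not reduced modulo $L$.

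Fix a compact interval $\mathcal W\subset(0,\infty)$ whose interior contains $[2\ell,6\ell]$ and all values $4r(y)$. Call a trajectory \emph{regular} if $x_{k+1}-x_{k-1}\in\mathcal W$ for all $k$ at all times.

\begin{theorem}\label{th:dyn}
Let $\varphi$ be admissible with $S(\lambda_*)\ne0$, and let $K$ be sufficiently large. Put $\kappa=1$ for simultaneous rounds and $\kappa=2$ for sequential rounds.
\begin{enumerate}
\item[(a)] Regular trajectories exist. Along any of them and for every $k$, all limit points of $x_k(t)/t$ as $t\to\infty$ are of the form
\begin{equation}\label{eq:speed}
-\frac{\kappa\,S(\lambda_*)}{4\ell^2\int_0^1W(y)\,dy}\;\frac{1+O(1/K)}{K^3}.
\end{equation}
In particular, every BS goes around the ring infinitely many times.
\item[(b)] There is $\delta_0=\delta_0(\alpha,\varepsilon,\ell)>0$ such that, if $\|\varphi'\|_\infty\le\delta_0$, the trajectory from any equally spaced profile is regular. In the sequential case, each of its moves is also a best response in the free game.
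\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:dyn}. By Lemma~\ref{lem:pos}, on a skewed hill the BSs climb the gentle side and descend the steep side, whatever the height and the path-loss exponent.

\section{Conclusion and perspectives}\label{sec:concl}

Path loss gives each BS a well-behaved optimization problem, but this does not give a large network an equilibrium. Under the assumptions above, a slight left-right asymmetry of the demand acts as a pump. It drives the BSs around a ring, and it rules out comparable cell sizes on a long segment.

The effect is slow. One lap takes of the order of $K^4$ rounds, and Appendix~\ref{app:dyn} builds a profile at which no BS can gain more than $O(K^{-4})$ in the ordered game. A small relocation cost can therefore stop the motion. Our thresholds on $K$ and $P$ are not explicit. We also leave open the shapes that are not admissible, and the asymmetric shapes of zero skewness, for which higher-order obstructions may exist.

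\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:pos}}\label{app:pos}

We have $w<0$, $w'>0$ and $0<Z<a^2R$. The only negative term in \eqref{eq:gamma} is thus $Zw/(6N)$. With $t=1/|w|=\alpha a^2/(\varepsilon^2+a^2)$,
\[
\gamma>\frac{aw^2R}{3h}-\frac{a^2R|w|}{6N}=\frac{aw^2R}{6hN}\,(2N-aht).
\]
The last factor vanishes at $a=0$. From $ah'=-th$, $N'=(1+t)h$ and $at'=2t(1-t/\alpha)$ we get
\[
(2N-aht)'=h\,\big(2-t+t^2+2t^2/\alpha\big)>0 .
\]
Hence $\gamma>0$.

For a skewed hill, let $s_\uparrow(u)$ and $s_\downarrow(u)$ be the slopes of the rising and falling arcs at height $u$. Substituting $u=\varphi(y)$ on each arc gives
\[
S(\lambda)=\int_{\min\varphi}^{\max\varphi}\gamma\big(G^{-1}(\lambda-u)\big)\big(s_\uparrow(u)^2-s_\downarrow(u)^2\big)\,du ,
\]
and the integrand has a constant sign. \qed

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}

One of the two levels is at least $\min\mathcal B$ and one is at most $\max\mathcal B$. By \eqref{eq:rough}, $\Gamma(h(a_k))$ is within $O(\eta)$ of $[\min\mathcal B-\max\varphi,\ \max\mathcal B-\min\varphi]$. This interval is interior to $G(I)$, so $a_k\in I$. It therefore suffices to define $A$ and $B$ near $h(I)$ and cut them off smoothly. There we regard them as functions of $a$ through $q=h(a)$.

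\paragraph{Expansion.} Write $a=a_k$, $y=\eta m_k$ and $p_j=\varphi^{(j)}(y)$. For a small parameter $\tau$, set
\[
g(s)=e^{\varphi(y+\tau(a-s))-\varphi(y+\tau a)},\qquad q(\tau)=g(a)h(a)-2\int_0^ag'(s)h(s)\,ds,
\]
\[
\mathcal J(\tau)=\varphi(y+\tau a)+\Gamma(q(\tau))+\tau^2\big(A(q(\tau))\varphi''(y+\tau a)+B(q(\tau))\varphi'(y+\tau a)^2\big).
\]
Then $q_{k+1}^-=q(\eta)$ and $q_k^+=q(-\eta)$. If $\mathcal J_j$ denotes the coefficient of $\tau^j$ in $\mathcal J$, it follows that
\begin{equation}\label{eq:odd}
J_{k+1}^--J_k^+=\mathcal J(\eta)-\mathcal J(-\eta)=2\eta\mathcal J_1+2\eta^3\mathcal J_3+O(\eta^4).
\end{equation}
The remainder is uniform because $\varphi\in C^4$ and $a\in I$.

Up to $O(\tau^4)$ in $C^1([0,a])$,
\[
g=1-\tau p_1s+\tau^2\Big[p_2\Big(\frac{s^2}2-as\Big)+p_1^2\frac{s^2}2\Big]
-\tau^3\Big[p_3\Big(\frac{a^2s}2-\frac{as^2}2+\frac{s^3}6\Big)+p_1p_2\Big(\frac{s^3}2-as^2\Big)+p_1^3\frac{s^3}6\Big].
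\]
The linear map $g\mapsto q$ sends $1$ to $h(a)$. For $j\ge1$ it sends $s^j$ to $-N_j$, where
\[
N_j=2j\int_0^as^{j-1}h(s)\,ds-a^jh(a),\qquad N_1=N .
\]
With $n_j=N_j/N$, we get $q(\tau)=h(a)+\tau q_1+\tau^2q_2+\tau^3q_3+O(\tau^4)$, where
\begin{align*}
q_1/N&=p_1,\qquad\qquad q_2/N=\big(a-\tfrac12n_2\big)p_2-\tfrac12n_2p_1^2,\\
q_3/N&=\big(\tfrac12a^2-\tfrac12an_2+\tfrac16n_3\big)p_3+\big(\tfrac12n_3-an_2\big)p_1p_2+\tfrac16n_3p_1^3 .
\end{align*}

\paragraph{Differentiation rules.} For a function $u(a)$, write $\dot u=\frac{N}{ah'}\frac{du}{da}$. Then $du/dq=(a/N)\dot u$. Put $v=1-w$ and $E=\dot a+av$. From $dN_j/da=ja^{j-1}h-a^jh'$ we get $\dot N_j=a^{j-1}(jw-1)N$, hence
\[
\dot a=wN/h,\qquad \dot N=-vN,\qquad \dot n_j=a^{j-1}(jw-1)+vn_j .
\]
Therefore, at $q=h(a)$,
\[
\Gamma'=-\frac aN,\qquad \Gamma''=-\frac{aE}{N^2},\qquad \Gamma'''=-\frac{a}{N^3}\big((aE)^{\displaystyle\cdot}+2aEv\big).
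\]

\paragraph{Cancellations.} First, $\mathcal J_1=ap_1+\Gamma'q_1=0$. Next,
\[
\mathcal J_3=\tfrac16a^3p_3+\Gamma'q_3+\Gamma''q_1q_2+\tfrac16\Gamma'''q_1^3
+a\big(Ap_3+\dot Ap_1p_2+2Bp_1p_2+\dot Bp_1^3\big).
\]
So $\mathcal J_3=a\,(T_1p_3+T_2p_1p_2+T_3p_1^3)$, with
\begin{align*}
T_1&=-\tfrac13a^2+\tfrac12an_2-\tfrac16n_3+A,\\
T_2&=-\tfrac12n_3+an_2-E\big(a-\tfrac12n_2\big)+\dot A+2B,\\
T_3&=-\tfrac16n_3+\tfrac12En_2-\tfrac16\big((aE)^{\displaystyle\cdot}+2aEv\big)+\dot B .
\end{align*}
Let $z=a^2-n_3$ and choose
\[
A=\tfrac13a^2-\tfrac12an_2+\tfrac16n_3,\qquad B=A+\tfrac16a\dot a-\tfrac1{12}w(2a^2+z).
\]
Then $T_1=0$. The rules above give
\[
\dot A=\tfrac23a\dot a-\tfrac12En_2+a^2\big(\tfrac13-\tfrac12w\big)+\tfrac16vn_3,\qquad
\dot z=2a\dot a-2a^2w+vz,
\]
and substitution gives $T_2=0$.

\paragraph{The remaining term.} We have the three identities
\begin{align*}
\dot A+\tfrac12En_2-\tfrac16n_3&=\tfrac23a\dot a+\tfrac13a^2(1-2w)+\tfrac16wz,\\
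-\tfrac16\big((aE)^{\displaystyle\cdot}+2aEv\big)&=-\tfrac16(a\dot a)^{\displaystyle\cdot}-\tfrac23a\dot av+\tfrac16a^2\dot w-\tfrac13a^2v^2,\\
\dot B-\dot A&=\tfrac16(a\dot a)^{\displaystyle\cdot}-\tfrac1{12}\dot w(2a^2+z)-\tfrac1{12}w\,(6a\dot a-2a^2w+vz).
\end{align*}
Their sum is
\[
T_3=\tfrac16aw\,(\dot a-aw)+\tfrac1{12}z\,(w+w^2-\dot w).
\]
Integration by parts gives $R=F-ah$ and $Z=\int_0^a(a^2-3s^2)h(s)\,ds$. Hence $\dot a-aw=2wR/h$ and $z=2Z/N$. Also $\dot w=ww'N/h$. Thus $T_3=\gamma(a)$, and \eqref{eq:odd} becomes \eqref{eq:step}. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

Take a band $\mathcal B$ with $\lambda_*$ in its interior. Consider the cyclic sequence $J_1^-,J_1^+,\dots,J_K^-,J_K^+$, and clamp each term to the nearest point of $\mathcal B$. The increments at the BSs all have the same sign. Across a gap, either the two clamped values coincide or Lemma~\ref{lem:level} applies, so the increment is $O(\eta^3)$. The increments sum to zero and $K=O(1/\eta)$. Hence the smallest and largest clamped values, $\mu_-$ and $\mu_+$, differ by $O(\eta^2)$.

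For $\mu\in\mathcal B$ define
\[
M_\mu(x,x')=\int_x^{x'}\frac{du}{2r_\mu(\eta u)},\qquad\text{so that}\qquad M_\mu(x,x+L)=K\nu(\mu).
\]
If $\mu_->\lambda_*$, all unclamped levels are at least $\mu_-$. Then \eqref{eq:compare} gives $M_{\mu_-}(x_k,x_{k+1})\ge1-O(\eta)$ for every $k$. Summing gives $\nu(\mu_-)\ge1-O(\eta)$. So in all cases $\mu_-\le\lambda_*+O(\eta)$. In the same way $\mu_+\ge\lambda_*-O(\eta)$. The clamping was therefore inactive, and all levels equal $\lambda_*+O(\eta)$. By \eqref{eq:compare}, $a_k=r(\eta x_k)+O(\eta)$.

Now \eqref{eq:step} holds at every gap. Its sum is $\eta^2$ times a Riemann sum for \eqref{eq:S}, with steps $2\eta a_k$, up to $O(\eta^3)$. Hence
\[
\sum_k(J_k^+-J_k^-)=-\sum_k(J_{k+1}^--J_k^+)=-\eta^2S(\lambda_*)+O(\eta^3).
\]
Write $r=r(\eta x_k)$. Both $x_k$ and its best response lie within $O(\eta)$ of the midpoint of its neighbors. The mean value theorem, with \eqref{eq:force} and \eqref{eq:df}, gives
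\[
J_k^+-J_k^-=\Big(\frac{r}{N(r)}+O(\eta)\Big)\frac{2f_k}{\rho(x_k)},\qquad
f_k=\Big(\frac{\rho(x_k)|h'(r)|}{2}+O(\eta)\Big)d_k .
\]
Since $r|h'(r)|/N(r)=W(\eta x_k)$, this proves \eqref{eq:balance}. \qed

\subsection{Proof of Theorem~\ref{th:sym}}\label{app:sym}

Apply Lemma~\ref{lem:shoot} with $x_0=0$ and $\mu\in[\lambda_*-\delta,\lambda_*+\delta]$, for a small fixed $\delta>0$. For $k\le K$ the levels are $\mu+O(\eta^2)$, so \eqref{eq:compare} gives
\begin{equation}\label{eq:count}
M_\mu(0,x_k)=k+O(1).
\end{equation}
Since $\varphi$ is even, $M_\mu(0,L/2)=K\nu(\mu)/2$. For large $K$, the point $\frac12(x_{\lfloor K/2\rfloor}+x_{\lceil K/2\rceil})$ is therefore below $L/2$ when $\mu=\lambda_*-\delta$ and above $L/2$ when $\mu=\lambda_*+\delta$. Choose $\mu$ so that it equals $L/2$.

Keep $x_0,\dots,x_{\lceil K/2\rceil}$ and complete the profile by $x_{K-k}=L-x_k$. The BSs with $0<k<K/2$ have $f_k=0$ by construction. The others have $f_k=0$ because $\rho$ and the profile are symmetric about $0$ and about $L/2$. By Lemma~\ref{lem:br}, this is an NE of the ordered game.

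By Lemma~\ref{lem:balance}, BS $k$ earns $2\rho(x_k)F(r(\eta x_k))+O(\eta)$. If it jumps into a gap $(x_j,x_{j+1})$ not adjacent to it, its two half-cells have total length $a_j$. As $F$ is concave, it then earns at most $2\rho(x_j)F(r(\eta x_j)/2)+O(\eta)$. Under \eqref{eq:nojump} this is a loss for large $K$. Finally, $r\to\ell$ uniformly as the contrast tends to $0$, so \eqref{eq:nojump} holds for small contrast. \qed

\subsection{Proof of Theorem~\ref{th:seg}}\label{app:seg}

\paragraph{Part (a).} By Lemma~\ref{lem:pos}, $S$ has a constant sign on $\Lambda$. We take it positive; in the other case the level moves down instead of up and the argument is the same. By the hypothesis on the contrast, we can choose $\lambda_1<G(\beta_1)+\min\varphi$, $\lambda_2>G(\beta_2)+\max\varphi$ and $\delta>0$ with
\[
\mathcal B=[\lambda_1-3\delta,\lambda_2+3\delta]\subset\Lambda .
\]
In a stationary profile, each BS with $2\le k\le K-1$ has a single level $J_k=J_k^\pm$. If $a_k\in[\beta_1,\beta_2]$, then $J_k\in[\lambda_1,\lambda_2]$ by \eqref{eq:rough}. It suffices to count the levels in this interval.

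The \emph{block} starting at $k$ runs up to the first $k'\le K-1$ with $x_{k'}\ge x_k+P$. If there is no such $k'$, it runs up to $K-1$ and is called incomplete. Suppose $J_k\in[\lambda_1-2\delta,\lambda_2+2\delta]$. Induction with Lemma~\ref{lem:level} shows that the block has $O(P)$ BSs, all with level $J_k+O(\eta^2)$. If the block is complete, then \eqref{eq:compare}, \eqref{eq:step} and a Riemann sum give
\[
J_{k'}-J_k=\eta^2S(J_k)+O(\eta^3)\ge\tfrac12\eta^2\min_{\mathcal B}S>0 .
\]
Start from the first BS with level in $[\lambda_1,\lambda_2]$. After $O(P^2)$ blocks, that is $O(P^3)$ BSs, either the road has ended or the level exceeds $\lambda_2+\delta$.

It remains to see that the level cannot then return. Otherwise, let $j$ be the first later index with $J_j\le\lambda_2$, and let $i<j$ be the last index with $J_i>\lambda_2+\delta$. Lemma~\ref{lem:level} applies to the gap after $i$, so $J_{i+1}=\lambda_2+\delta+O(\eta^3)$. The levels $J_{i+1},\dots,J_{j-1}$ lie in $(\lambda_2,\lambda_2+\delta]$. Cut the stretch from $i+1$ to $j$ into complete blocks and a final part of a block. The complete blocks raise the level, and the final part changes it by $O(\eta^2)$. So $J_j\ge\lambda_2+\delta-O(\eta^2)>\lambda_2$, a contradiction.

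\paragraph{Part (b), nonexistence.} Take $\delta_1\le1$ and consider an NE of the free game. The BSs other than $k$ cut the road into $K$ intervals, one of which has length at least $2\ell$. BS $k$ could move to its midpoint. For $2\le k\le K-1$ this gives
\[
2F(\ell/2)\min\rho\le U_k\le(a_{k-1}+a_k)\,h(0)\max\rho .
\]
Thus $\max(a_{k-1},a_k)\ge2\beta$, where $\beta=F(\ell/2)/(2e\,h(0))<\ell/3$. Stationarity and \eqref{eq:Q} give $h(a_k)=h(a_{k-1})+O(\eta)$. So all half-gaps are at least $\beta$ when $P$ is large. Their sum is less than $\ell K$, so fewer than $K/3$ of them exceed $3\ell$. At least $2K/3-1$ half-gaps therefore lie in $[\beta,3\ell]$.

The same count holds trivially for an NE of the ordered game with all half-gaps in $[\ell/3,3\ell]$. In both cases part (a), applied to $[\beta,3\ell]$ with $\delta_1$ small, gives $K=O(P^3)$.

\paragraph{Part (b), existence.} The first BS has $U_1=\int_{-x_1}^{a_1}\rho(x_1+s)h(s)\,ds$. Hence
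\[
f_1=\rho(x_1)\big(h(x_1)-\tfrac12h(a_1)\big)+O(\eta)
\]
for bounded $(x_1,a_1)$, and the first derivatives of the error are also $O(\eta)$. So each $a_1\in[\ell/2,2\ell]$ determines continuously a location $x_1=h^{-1}(h(a_1)/2)+O(\eta)$ with $f_1=0$. With $x_2$ held fixed,
\[
\partial f_1/\partial x_1=\rho(x_1)\big(h'(x_1)+\tfrac14h'(a_1)\big)+O(\eta)<0
\]
on all of $(0,x_2)$. This location is therefore a best response.

Take $\mathcal B=[G(\ell/3)+\max\varphi,\ G(3\ell)+\min\varphi]$. For small $\delta_1$, the level $J_1^+$ lies in a fixed compact interval interior to $\mathcal B$. For $K\le cP^3$, Lemma~\ref{lem:shoot} continues the chain up to $x_K$, with $f_2=\dots=f_{K-1}=0$. By \eqref{eq:rough},
\[
|G(a_k)-G(a_1)|\le\delta_1+O(c)+O(\eta).
\]
Choose $\delta_1$, $c$ and $\eta$ small. Then all half-gaps lie in $[\ell/3,3\ell]$. Moreover they are all at most $3\ell/4$ if $a_1=\ell/2$, and all at least $3\ell/2$ if $a_1=2\ell$.

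As for the first BS, there is a right endpoint $L'=x_K+O(1)$, continuous in $a_1$, for which $x_K$ is a best response on the road $[0,L']$. For $K\ge K_0$ we have $L'<2\ell K$ at $a_1=\ell/2$ and $L'>2\ell K$ at $a_1=2\ell$. Some intermediate $a_1$ gives $L'=2\ell K$. By Lemma~\ref{lem:br}, the resulting profile is an NE of the ordered game. \qed

\subsection{Proof of Theorem~\ref{th:dyn}}\label{app:dyn}

Reflecting the ring changes the sign of $S$ and of all velocities. We may thus assume $S=S(\lambda_*)<0$. By Lemma~\ref{lem:br}, $b$ is strictly increasing in both arguments on the convex strip $\{x_{k+1}-x_{k-1}\in\mathcal W\}$.

\paragraph{A monotone trajectory.} Let $\mathcal P$ be the set of profiles with all $f_k\ge0$. Estimate \eqref{eq:count} does not use the symmetry of $\varphi$. With the intermediate value theorem, it gives a chain with $x_0=0$ and $x_K=L$. This is a profile on the ring with $f_k=0$ for $0<k<K$. Lemma~\ref{lem:balance} applies to it, whatever the sign of $f_0$, and gives $0<d_0=O(\eta^2)$. So $\mathcal P$ is not empty. At this profile only BS $0$ can gain, and by concavity it gains at most $f_0d_0=O(\eta^4)$.

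At any $y\in\mathcal P$, Lemma~\ref{lem:balance} gives $a_k=r(\eta y_k)+O(\eta)$ and $0\le d_k=O(\eta^2)$. Let any set of BSs move to their best responses to $y$. The new profile $y'$ satisfies $y_k\le y'_k\le y_k+d_k$, hence
\[
b(y'_{k-1},y'_{k+1})\ge b(y_{k-1},y_{k+1})=y_k+d_k\ge y_k' .
\]
By concavity, $y'\in\mathcal P$. Both dynamics therefore preserve $\mathcal P$, and a trajectory $y(t)$ started in $\mathcal P$ is regular and nondecreasing.

\paragraph{Its speed.} Consider one round. Let $d_k$ be evaluated at its start, and let $\Delta_k$ be the actual move of BS $k$, so that $0\le\Delta_k=O(\eta^2)$. By Lemma~\ref{lem:br},
\[
\Delta_k=d_k+\sum_j\big(\tfrac12+O(\eta)\big)\Delta_j ,
\]
where $j$ runs over the neighbors of $k$ that move strictly before $k$. Let $c_k$ be the number of neighbors of $k$ that move strictly after $k$. The sum $\sum_kc_k$ is $0$ for simultaneous rounds and $K$ for sequential rounds, so $\sum_k(1-c_k/2)=K/\kappa$. The values of $W$ at neighboring BSs differ by $O(\eta)$, so \eqref{eq:balance} becomes
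\[
\sum_k\big(1-\tfrac12c_k+O(\eta)\big)\int_{y_k}^{y_k+\Delta_k}W(\eta x)\,dx=\eta^2|S|+O(\eta^3).
\]
Sum this over $T$ rounds, and put $D=y_0(T)-y_0(0)$. The BSs keep their order, so each has moved by $D+O(L)$. Since $W(\eta x)$ has period $L$,
\[
\Big(\frac K\kappa+O(K\eta)\Big)\,D\int_0^1W+O(KL)=T\big(\eta^2|S|+O(\eta^3)\big).
\]
Dividing by $T$, letting $T\to\infty$ and using $\eta=1/(2\ell K)$ gives \eqref{eq:speed} for $y(t)$.

\paragraph{Other regular trajectories.} Given a regular trajectory $x(t)$, choose an integer $n$ with $|x_k(0)-y_k(0)|\le nL$ for all $k$. The map $b$ is increasing and commutes with translation by $L$. So the inequalities $y_k-nL\le x_k\le y_k+nL$ survive every update. This proves (a).

\paragraph{Equally spaced start.} Put $\xi_k=x_k-2\ell k$. This sequence has period $K$ and is initially constant. Let $\theta=C_0\eta\|\varphi'\|_\infty$, and choose $\delta_0\le1$ so that
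\[
\theta K=\frac{C_0\|\varphi'\|_\infty}{2\ell}\le\frac\ell5 .
\]
As long as $x_{k+1}-x_{k-1}\in[2\ell,6\ell]$, Lemma~\ref{lem:br} shows that an update replaces $\xi_k$ by a value $\xi_k'$ within $\theta$ of $\frac12(\xi_{k-1}+\xi_{k+1})$.

For sequential rounds, we show by induction that
\[
|\xi_{k+j}-\xi_k|\le\omega(j):=\theta j(K-j)\qquad\text{for all $k$ and }0\le j\le K .
\]
When BS $k$ moves and $1\le j\le K-1$,
\[
|\xi_{k+j}-\xi_k'|\le\tfrac12\big(\omega(j+1)+\omega(j-1)\big)+\theta=\omega(j).
\]
This covers every affected pair, because $\xi$ is periodic and $\omega(j)=\omega(K-j)$. The case $j=1$ gives $|a_k-\ell|\le\ell/10$, so the induction continues and the trajectory is regular. A BS can then earn at least $2F(0.9\ell)\min\rho$ between its neighbors, and at most $2F(0.55\ell)\max\rho$ in any other gap. For small $\delta_0$, its move is therefore also a best response in the free game.

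For simultaneous rounds, we use instead
\[
|\xi_{k+j}-\xi_k|\le\omega(j):=\tfrac12\theta j(2K-j)\qquad\text{for all $k$ and all even }j\in[0,2K].
\]
For $2\le j\le2K-2$,
\[
|\xi'_{k+j}-\xi'_k|\le\tfrac12|\xi_{k+j+1}-\xi_{k-1}|+\tfrac12|\xi_{k+j-1}-\xi_{k+1}|+2\theta
\le\tfrac12\big(\omega(j+2)+\omega(j-2)\big)+2\theta=\omega(j).
\]
The case $j=2$ gives $|x_{k+1}-x_{k-1}-4\ell|\le2\ell/5$. The order of the BSs is preserved because $b$ is strictly increasing. So this trajectory is regular as well, which proves (b). \qed

\end{document}
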